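# The Number of Clients Needed for Privacy Preserving OLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many clients a server needs in order to reconstruct aggregates from locally perturbed rows, when it may adapt the perturbation to earlier messages. Rows are drawn independently from an unknown distribution on a finite domain. Suppose each client speaks once. Then, for any set of permitted perturbations and any workload of $K$ two-way questions defined by linear constraints, one quantity determines the optimal number of clients up to a factor $O(\log 2K)$.

For count queries under $\epsilon$-local privacy with $\epsilon\le1$, this quantity is a factorization norm of brackets around the queries, and the lower bounds allow arbitrary interaction. Consider a fixed number $d$ of columns, small error $\alpha$, and $B\ge1/\alpha$ values per column. We show that reconstructing all subcube counts takes
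$$\Theta\big((\log^{2d+1}(1/\alpha)+\log B)/(\epsilon^2\alpha^2)\big)$$
clients. Our bounds concern clients, not running time.

## 1. INTRODUCTION

Agrawal, Srikant and Thomas [2] introduced privacy preserving OLAP. Each of $n$ clients perturbs its own row, and a server uses the perturbed rows to answer queries such as

```
select count(*) from T
where A_1 between l_1 and h_1 ... and A_d between l_d and h_d.
```

They analyzed one family of perturbations, retention replacement. The general question behind their work is this: for a given privacy requirement and a given collection of aggregates, how many clients does the best protocol need?

For count queries under local differential privacy, the answer is known up to logarithmic factors if all perturbations are fixed in advance [11]. But clients arrive over time, and the server can use early messages to choose later perturbations. For such protocols, the general characterizations known to us lose factors polynomial in the inverse error. They therefore do not determine the rate at which the error decreases.

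We remove this loss, for every privacy requirement on individual messages. There is a simple obstruction to reconstruction: a reference distribution surrounded by pairs of distributions with conflicting answers, such that every permitted perturbation makes a typical pair look like the reference. We prove that, up to the logarithm of the workload size, this is the only obstruction. The factor has no further dependence on the domain, the accuracy or the privacy requirement.

The protocol keeps a weight on each *question* and never estimates the data distribution. A minimax argument supplies a perturbation that gathers evidence on a typical question, whatever the client's row is. The server can see which questions still lack evidence, and it moves weight to them.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the general theorem and shows that logarithmically many rounds suffice for counts. Section 5 specializes to protection against privacy breaches and determines the cost of subcube counts. Section 6 treats other aggregates and arithmetic predicates, and Section 7 lists what remains open. The Appendix contains the proofs.

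## 2. RELATED WORK

Amplification, the condition now called local differential privacy, was introduced in [12] to rule out privacy breaches. Range queries in this model were studied in [7, 26]. Edmonds, Nikolov and Ullman [11] characterized non-interactive protocols for linear queries, at sufficiently small error, by an approximate factorization norm. For subcubes in fixed dimension, their mechanism uses $O(\log^{2d+1}B/(\epsilon\alpha)^2)$ clients. Liu, Chang and Hu [22] recently determined the integrated squared error for distribution functions on one column, under arbitrary interaction. A $\log B$ lower bound for histograms appears in [4].

Interactive local protocols can simulate, and be simulated by, statistical queries [20]. Query release in that model is characterized up to polynomial factors in [13, 17]. The decision-estimation coefficient [14] has been adapted to local privacy [6]. Its upper bounds pay the logarithm of the number of candidate models or complete answers, or of a covering number of these. Already for intervals, that logarithm is polynomial in $1/\alpha$. Our lower bound has the same form as those in this line of work. The contribution is an upper bound that pays only the logarithm of the number of questions.

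Several tools are borrowed.

- Minimax tests between convex hypotheses go back to Le Cam and Birgé; see [16], and see [25] for a single functional under local privacy.
- Choosing an experiment and an estimator together to control an exponential-weights potential is the idea of exploration by optimization [14, 21]. Our reweighting also resembles boosting [15].
- The lower bounds use approximate subadditivity of Hellinger distance [19] and the product form of transcripts [10]. Lemma 2 is a version of the mechanism of [9].
- Brackets are analogous to sandwiching polynomials [5]. We build them from range trees, counted as in [24], and from polynomial partition trees [1]. Factorization norms of boxes were studied in [23].

## 3. DATA PERTURBATION

Rows come from a finite set $X$ and are drawn independently from an unknown distribution $P$. For a scalar or vector function $f$ on $X$, we write $f(P)=\mathbb E_{x\sim P}f(x)$. A *count query* is a function $f:X\to\{0,1\}$, and its answer is $f(P)$. All results concern these population answers.

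DEFINITION 1. **Perturbation and Policy:** *A perturbation $R$ is a randomized map from $X$ to a finite set of messages. We write $Rx$ and $RP$ for its output distributions. A policy $\mathcal R$ is any nonempty set of perturbations.*

For example, a policy may consist of the retention replacement schemes that satisfy the breach conditions of [2]. It may also consist of all perturbations with a given privacy level for each row or each column, or with a given message length.

DEFINITION 2. **Protocol:** *In a sequential protocol, each client sends one message. It uses a member of $\mathcal R$ that the server selects from the earlier messages and its own coins. In a fully interactive protocol, clients may speak repeatedly and keep private state.*

A *round* is a group of clients whose perturbations are selected before any of them speaks. The server can draw a perturbation from a finite mixture. We regard the mixture as a single perturbation whose message includes the draw.

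DEFINITION 3. **Question and Workload:** *A question is a pair $(\mathcal A^0,\mathcal A^1)$ of nonempty polytopes of distributions on $X$. An answer rules out one of the two, and is correct if $P$ is not in the one ruled out. A workload is a list of $K\ge1$ questions. A protocol solves it with failure probability $\delta$ if, for every $P$, all answers are correct with probability at least $1-\delta$.*

A protocol *reconstructs* a family $\mathcal Q$ of count queries with error $\alpha$ if, in the same sense, it estimates all $f(P)$ within $\alpha$. Unless stated otherwise, $\delta=1/3$.

We assume that $\mathcal Q$ contains a nonconstant query. For $0<\alpha\le1$, its *$\alpha$-workload* has the questions
$$\{P:f(P)\le t\}\quad\text{versus}\quad\{P:f(P)\ge t+\alpha\},$$
where $f\in\mathcal Q$, $t$ is a multiple of $\alpha$, and both sides are nonempty. Reconstruction with error $\alpha/3$ solves this workload. Any two distributions whose answers to some $f$ differ by at least $2\alpha$ lie on opposite sides of one of its questions.

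Below, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 4. RECONSTRUCTION

Let $h^2(p,q)=1-\sum_y\sqrt{p_yq_y}$ be the squared Hellinger distance.

DEFINITION 4. **Confusion Number:** *A confusion consists of a distribution $D$ on $X$ and a finitely supported random triple $(j,P^0,P^1)$ with $P^0\in\mathcal A_j^0$ and $P^1\in\mathcal A_j^1$. Its visibility is*
$$\sup_{R\in\mathcal R}\ \mathbb E\big[h^2(RD,RP^0)+h^2(RD,RP^1)\big].$$
*The confusion number $N\in[1/2,\infty]$ is the reciprocal of the infimum of all visibilities.*

This definition involves one client and no interaction.

### 4.1 Reconstructing Arbitrary Workloads

THEOREM 1. *Fix a policy and a workload of $K$ questions. Every sequential protocol that solves it needs at least $10^{-4}N$ clients. If $N<\infty$, a sequential protocol solves it with failure probability $\delta$ using $\lceil6N\ln(2K/\delta)\rceil$ clients.*

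The protocol rests on the following lemma.

LEMMA 1. *Let $N<\infty$, and let $\nu$ be a distribution on the questions. There are a finite mixture $R$ of permitted perturbations and positive scores $s_j^0,s_j^1$ on its messages such that:*

1. *$\mathbb E_{RP}\,s_j^b\le1$ for every $j$, $b$ and $P\in\mathcal A_j^b$;*
2. *$\mathbb E_{j\sim\nu}\,\mathbb E_{Rx}\,(s_j^0s_j^1)^{-1/4}\le1-1/(4N)$ for every row $x$.*

By the first property, a large product of scores $s_j^b$ is evidence against $\mathcal A_j^b$. By the second, evidence accumulates without any knowledge of $P$.

The server starts with $W_j^0=W_j^1=1$ for all $j$. For each client, it does the following.

1. Apply Lemma 1 with $\nu(j)$ proportional to $(W_j^0W_j^1)^{-1/4}$.
2. Receive the message $y$ and multiply each $W_j^b$ by $s_j^b(y)$.

At the end, it rules out the side of each question that has the larger $W_j^b$.

### 4.2 Reconstructing Counts in Few Rounds

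Let $N(\alpha)$ be the confusion number of the $\alpha$-workload of $\mathcal Q$.

THEOREM 2. *Fix a policy with $N(\alpha)<\infty$, and put $k=\lceil\ln(2|\mathcal Q|/\delta)\rceil$. Then $\mathcal Q$ can be reconstructed with error $5\alpha$ and failure probability $\delta$ in $24k$ rounds of $\lceil12N(\alpha)\rceil$ clients each.*

Suppose some sequential protocol reconstructs $\mathcal Q$ with error $\alpha\le1/3$ from $n$ clients. By Theorems 1 and 2, another protocol with the same policy achieves error $15\alpha$ from $O(n\log2|\mathcal Q|)$ clients in $O(\log2|\mathcal Q|)$ rounds.

## 5. GUARANTEES AGAINST PRIVACY BREACHES

### 5.1 Review of Amplification

A perturbation is *$\epsilon$-private* if $R(y\mid x)\le e^\epsilon R(y\mid x')$ for all $x,x',y$. A fully interactive protocol is $\epsilon$-private if changing one row changes the probability of every transcript by a factor of at most $e^\epsilon$. We take transcripts to be discrete, and include the server's choices and answers in them.

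The odds of any property of the row then change by a factor of at most $e^\epsilon$. This excludes $(\rho_1,\rho_2)$ breaches whenever $e^\epsilon<\rho_2(1-\rho_1)/(\rho_1(1-\rho_2))$ [12].

From now on, $0<\epsilon\le1$. Let $n^*(\alpha)$ be the least number of clients with which a fully interactive $\epsilon$-private protocol reconstructs $\mathcal Q$ with error $\alpha$.

### 5.2 Arbitrary Count Queries

DEFINITION 5. **Bracket Norm:** *$\Gamma(w)$ is the infimum of the numbers $\Lambda$ with the following property. For every distribution $D$, there are a map $v$ from $X$ into a Euclidean unit ball and affine functions $L_f,U_f$, with gradients of norm at most $\Lambda$, such that*
$$L_f(v(x))\le f(x)\le U_f(v(x))\qquad\text{and}\qquad U_f(v(D))-L_f(v(D))\le w$$
*for all $f\in\mathcal Q$ and $x\in X$.*

We call $\Lambda$ the *slope* and $w$ the *width*. The brackets must be valid on every row, but they need to be narrow only on average under $D$, and they may depend on $D$. The norm in [11] instead asks for one approximation that is accurate on every row.

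THEOREM 3. *For every $\mathcal Q$, $\epsilon\le1$ and $\alpha\le1/3$,*
$$c\,\frac{\Gamma(12\alpha)^2}{\epsilon^2\alpha^2}\ \le\ n^*(\alpha)\ \le\ C\,\frac{\Gamma(\alpha/10)^2\ln(2|\mathcal Q|)}{\epsilon^2\alpha^2}.$$
*The upper bound is achieved by a sequential protocol with $O(\log2|\mathcal Q|)$ rounds and one bit from each client.*

### 5.3 Subcube Counts

Let $X=[B]^d$, and let $\mathcal Q$ consist of all conjunctions of range predicates.

THEOREM 4. *Put $\ell=\min\{\ln B,\ \ln(1/\alpha)/d\}$. If $\epsilon\le1$ and $\ell$ exceeds an absolute constant, then*
$$(c\ell)^{2d+1}+c\ln B\ \le\ \epsilon^2\alpha^2\,n^*(\alpha)\ \le\ (C\ell)^{2d+1}+Cd^3\ln(dB).$$

For fixed $d$, the bounds agree up to a constant factor. Once $B\ge\alpha^{-1/d}$, the resolution of the columns enters only through an additive logarithm.

The logarithmic factor in Theorem 3 cannot be removed. For $d=1$ and fixed small $\alpha$, the proof shows that $\Gamma(\alpha/10)=O(1)$, whereas $n^*(\alpha)=\Theta(\log|\mathcal Q|/\epsilon^2)$.

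## 6. EXTENSIONS

### 6.1 Other Aggregates

The treatment of aggregates other than counts was left as future work in [2]. Let $S$ be a subcube, $g$ a measure column, and $\sigma>0$ a minimum support. The condition "$P(S)\ge\sigma$ and the average of $g$ on $S$ is at most $t$" defines the polytope
$$\{P:\ P(S)\ge\sigma,\ \ \mathbb E_P[(g-t)\mathbf 1_S]\le0\}.$$
The same holds with "at least $t+\alpha$". Taking $g$ to be a threshold indicator gives questions about quantiles. Questions about sums, and about counts with relative error, are also defined by linear constraints. Theorem 1 applies to any finite list of such questions.

### 6.2 Arithmetic Predicates

A predicate may combine columns, as in `price * quantity >= budget`. Such predicates change the exponent of $1/\alpha$.

THEOREM 5. *Fix positive integers $d,s,\Delta$ and a number $\eta>0$. Let $\epsilon\le1$, and let $\alpha$ be sufficiently small.*

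1. *Let $X\subset\mathbb R^d$ be finite. Let $\mathcal Q$ consist of the Boolean combinations of $s$ polynomial inequalities of degree at most $\Delta$. Then $n^*(\alpha)=O(\alpha^{-(d+1)-\eta}\epsilon^{-2}\ln|X|)$.*
2. *Let $X=[B]^d$, with $B\alpha$ above a constant depending on $d$. Then halfspace queries alone require $n^*(\alpha)=\Omega(\alpha^{-(d+1)}\epsilon^{-2})$.*

## 7. SUMMARY AND FUTURE WORK

We have shown the following.

- For sequential protocols under any policy, the confusion number determines the number of clients up to the logarithm of the workload size.
- For counts under $\epsilon$-local privacy with $\epsilon\le1$, the bracket norm does the same for fully interactive protocols, up to a constant factor in the error.
- In fixed dimension, at small error and on large enough grids, these tools give the order of the cost of subcube counts, and the exponent for arithmetic predicates.

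Our protocols solve games of exponential size, and efficient versions remain to be found. We have also not evaluated the bracket norm of subcubes when $d$ is much larger than $\log(1/\alpha)$. That case is tied to the statistical query complexity of agnostically learning disjunctions [8, 17], which we do not settle.

## 8. REFERENCES

[1] P. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 2013.

[2] R. Agrawal, R. Srikant, and D. Thomas. Privacy preserving OLAP. In *SIGMOD*, 2005.

[3] S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.*, 2012.

[4] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[5] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.

[6] F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. Preprint, 2025.

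[7] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[8] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[9] J. Duchi, M. Jordan, and M. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.

[10] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

[11] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[12] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[13] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

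[14] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

[15] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

[16] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

[17] A. Gupta, M. Hardt, A. Roth, and J. Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

[18] L. Guth. A restriction estimate using polynomial partitioning. *J. Amer. Math. Soc.*, 2016.

[19] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.

[20] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? In *FOCS*, 2008.

[21] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

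[22] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[23] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[24] L. Monier. Combinatorial solutions of multidimensional divide-and-conquer recurrences. *J. Algorithms*, 1980.

[25] A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.

[26] T. Wang et al. Answering multi-dimensional analytical queries under local differential privacy. In *SIGMOD*, 2019.

## 9. APPENDIX

We write $\Pi_P$ for the law of the transcript when the rows have law $P$. We use $\mathrm{TV}\le\sqrt{2h^2}$ and the identity
$$\inf_{s>0}\big(\mathbb E_p\,s+\mathbb E_q\,s^{-1}\big)=2-2h^2(p,q),\tag{1}$$
which follows by minimizing at each message.

We also use the following form of the minimax theorem. Suppose an adversary has finitely many choices, and against each mixture of them the infimum of the server's cost is at most $V$. Then for every $V'>V$, some finite mixture of server strategies costs less than $V'$ against every choice. To see this, separate the convex hull of the cost vectors from the open orthant below $V'$.

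### Proof of Lemma 1

Consider the following game. The server chooses $R\in\mathcal R$ and positive functions $r_j^b$ on its messages. The adversary chooses a row $x$ and a vertex $P_j^b$ of each $\mathcal A_j^b$. The cost is
$$\mathbb E_{j\sim\nu}\sum_{b=0,1}\Big(\mathbb E_{RP_j^b}\,r_j^b+\mathbb E_{Rx}\,(r_j^b)^{-1}\Big).$$

A mixed adversary replaces $x$ by a distribution $D$, and each vertex by a point of its polytope. By (1), the infimum over the functions is
$$4-2\,\mathbb E_\nu\sum_bh^2(RD,RP_j^b).$$
By Definition 4, the infimum of this over $R$ is at most $4-2/N$. So some finite mixture costs less than $4-1/N$ against every choice.

For that mixture, put $m_j^b=\max_{P\in\mathcal A_j^b}\mathbb E_{RP}\,r_j^b$ and $s_j^b=r_j^b/m_j^b$. The first property holds by construction. The arithmetic-geometric mean inequality gives
$$(s_j^0s_j^1)^{-1/4}\le\tfrac14\big(m_j^0+m_j^1+1/r_j^0+1/r_j^1\big).$$
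The expectation of the right side is one quarter of the cost against $x$ and the maximizing vertices. This gives the second property. □

### Proof of Theorem 1

*Upper bound.* Put $M=2K/\delta$ and $\Phi=\sum_j(W_j^0W_j^1)^{-1/4}$. By Lemma 1, each client multiplies $\Phi$ by at most $1-1/(4N)$ in conditional expectation. After $n\ge6N\ln M$ clients, $\mathbb E\Phi\le KM^{-3/2}$. Hence
$$\Pr[\Phi\ge M^{-1/2}]\le\delta/2.$$

If $P\in\mathcal A_j^b$, then $W_j^b$ is a nonnegative supermartingale, so its final value is at least $M$ with probability at most $1/M$. The two sides of a question are disjoint, since $N<\infty$. Thus, except with probability $\delta/2$, every side containing $P$ ends with $W_j^b<M$.

Outside these two bad events, every question has $\max_bW_j^b>M$, and the side attaining the maximum does not contain $P$.

*Lower bound.* Fix $D$, $P$ and the server's coins. Let $R_i$ be the perturbation selected for client $i$. Put $z_i=h^2(R_iD,R_iP)$ and $S=\sum_iz_i$. Each $z_i$ is determined before client $i$ speaks.

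For $0<\tau<1$, let $\Pi'$ generate message $i$ from $R_iP$ if $z_1+\dots+z_i\le\tau$, and from $R_iD$ otherwise. Along every path, the conditional squared Hellinger distances between $\Pi'$ and $\Pi_D$ sum to at most $\tau$. Backward induction, using $(1-z)(1-z')\ge1-z-z'$, gives $h^2(\Pi',\Pi_D)\le\tau$.

The laws $\Pi'$ and $\Pi_P$ agree on transcripts with $S\le\tau$. Therefore
$$\mathrm{TV}(\Pi_P,\Pi_D)\le\sqrt{2\tau}+\Pi'(S>\tau)\le2\sqrt{2\tau}+\mathbb E_{\Pi_D}S/\tau.$$
This bound survives averaging over the coins.

Now take a confusion with reference $D$ and visibility $\upsilon$. A correct protocol has $\mathrm{TV}(\Pi_{P^0},\Pi_{P^1})\ge1/3$ for every triple. Under $\Pi_D$, the law of $R_i$ does not depend on the triple. Apply the last display to $P^0$ and $P^1$, and average over the triple:
$$1/3\le4\sqrt{2\tau}+n\upsilon/\tau.$$
With $\tau=1/2000$, this gives $n\upsilon\ge10^{-4}$. □

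### Proof of Theorem 2

Put $N=N(\alpha)$ and $\lambda=1/(2\alpha N)$. Fix a distribution $\nu$ on $\mathcal Q$. To each $f$ attach two separately labelled functions $g\in\{f,1-f\}$.

*Choosing the perturbation.* The server chooses $R$ and real functions $\phi_g$ on its messages. Define
$$u_g(x)=\mathbb E_{Rx}e^{\phi_g}-1-\lambda g(x),\qquad w_g(x)=\mathbb E_{Rx}e^{-\phi_g}-1+\lambda g(x).$$
The adversary chooses rows $x$ and $x_g$. The cost is $\mathbb E_\nu\sum_g(u_g(x_g)+w_g(x))$.

Let a mixed adversary have marginals $D$ and $P_g$. By (1), the infimum over the $\phi_g$ is $\mathbb E_\nu[\lambda\Delta_f-2H_f]$, where
$$\Delta_f=f(P_{1-f})-f(P_f),\qquad H_f=\sum_gh^2(RD,RP_g).$$

When $\Delta_f\ge2\alpha$, replace each $P_g$ by $D+(2\alpha/\Delta_f)(P_g-D)$. The new pair lies on opposite sides of a question. By convexity of $h^2$, its value of $H_f$ is at most $2\alpha/\Delta_f$ times the old one.

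Weight these pairs in proportion to $\nu(f)\Delta_f$. If there are any, they form a confusion. So, for the original $H_f$,
$$\sup_R\mathbb E_\nu H_f\ge\lambda\,\mathbb E_\nu\big[\Delta_f\mathbf 1\{\Delta_f\ge2\alpha\}\big].$$
Hence the infimum of the cost is at most $2\alpha\lambda$. Fix a finite mixture whose cost is always at most $3\alpha\lambda$.

Put $c_g=\max_xu_g(x)$ and $G_g=(c_g+w_g)/\lambda$. Since $u_g+w_g\ge0$, we have $G_g\ge0$. The cost bound says that
$$\mathbb E_\nu[G_f(x)+G_{1-f}(x)]\le3\alpha\quad\text{for every }x.\tag{2}$$

*One round.* From $b=\lceil12N\rceil$ messages, compute
$$Z_g=\frac1{\lambda b}\sum_{i=1}^b(\phi_g(y_i)-c_g).$$
Independence and $1+z\le e^z$ give
$$\mathbb E\,e^{\lambda b(Z_g-g(P))}\le1,\qquad\mathbb E\,e^{\lambda b(g(P)-G_g(P)-Z_g)}\le1.$$
So each of the following events has probability at most $e^{-6}$:
$$Z_g>g(P)+\alpha,\qquad Z_g<g(P)-G_g(P)-\alpha.$$

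Call $f$ *settled* in this round if $1-Z_f-Z_{1-f}\le8\alpha$. In that case, record the estimate $(1+Z_f-Z_{1-f})/2$.

Call the round *misleading* for $f$ if the first event occurs for $f$ or for $1-f$. An estimate recorded in any other round is within $5\alpha$ of $f(P)$.

By (2), at least half of the mass of $\nu$ has $G_f(P)+G_{1-f}(P)\le6\alpha$. Each such query is settled with probability at least $1-2e^{-6}$. Thus the expected settled mass is at least $1/4$.

*All rounds.* Let $t_f$ count the rounds so far in which $f$ was settled. In each round, take $\nu(f)$ proportional to $2^{-t_f}$. At the end, output for each $f$ the median of its recorded estimates.

Each round multiplies $\sum_f2^{-t_f}$ by at most $7/8$ in conditional expectation. After $24k$ rounds, the probability that some $t_f<2k$ is at most $4^k|\mathcal Q|e^{-3k}\le\delta/2$.

Given the past, a round is misleading for $f$ with probability at most $2e^{-6}$. So $f$ has $k$ or more misleading rounds with probability at most
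$$\binom{24k}{k}(2e^{-6})^k\le(48e^{-5})^k\le e^{-k}\le\frac{\delta}{2|\mathcal Q|}.$$
Outside these events, a strict majority of the recorded estimates of every query is accurate. □

### Two lemmas on $\epsilon$-private protocols

LEMMA 2. *Let $v$ map $X$ into a Euclidean unit ball. There is a random one-bit $\epsilon$-private perturbation $R$ such that, for all $P$ and $D$,*
$$\mathbb E_R\,h^2(RD,RP)\ge\epsilon^2|v(P)-v(D)|^2/64.$$

PROOF: Add a coordinate to make every $v(x)$ a unit vector. This can only increase the right side. Draw a standard Gaussian vector $z$. The client computes $a_z(x)=\operatorname{sign}\langle z,v(x)\rangle$ and flips it with probability $1/(1+e^\epsilon)$. Then
$$h^2(RD,RP)\ge\tfrac18\tanh^2(\epsilon/2)\,(a_z(P)-a_z(D))^2.$$
Since $\mathbb E_z[z\,a_z(x)]=\sqrt{2/\pi}\,v(x)$, Bessel's inequality gives
$$\mathbb E_z(a_z(P)-a_z(D))^2\ge\tfrac2\pi|v(P)-v(D)|^2.$$
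Finally, $\tanh(\epsilon/2)\ge0.46\epsilon$. □

LEMMA 3. *For a fully interactive $\epsilon$-private protocol with $n$ clients, a fixed $D$ and a random $P$,*
$$\mathbb E\,\mathrm{KL}(\Pi_D\|\Pi_P)\le11n\epsilon^2\sigma^2,\qquad\text{where }\ \sigma^2=\max_{v:X\to[-1,1]}\mathbb E(v(P)-v(D))^2.$$

PROOF: Given the rows, the probability of a transcript $t$ factors as $q_0(t)\prod_iq_i(t,x_i)$. For a possible transcript, privacy implies that each $q_i(t,\cdot)$ varies by a factor of at most $e^\epsilon$. Thus
$$\frac{\Pi_P(t)}{\Pi_D(t)}=\prod_i(1+z_i),\qquad z_i=\frac{q_i(t,P)}{q_i(t,D)}-1.$$

The measure $\Pi_D(t)(1+z_i)$ is the transcript law when only client $i$ has law $P$. Hence $\mathbb E_{\Pi_D}z_i=0$. Moreover, $z_i=2\epsilon(v(P)-v(D))$ for the function
$$v(x)=\frac1{2\epsilon}\Big(\frac{q_i(t,x)}{q_i(t,D)}-1\Big)\in[-1,1],$$
which does not depend on $P$. Since $1+z_i\ge1/e$,
$$-\ln(1+z_i)\le-z_i+\frac{z_i^2}{1+z_i}\le-z_i+ez_i^2.$$
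Sum over $i$, take expectations, and use $4e<11$. □

### Proof of Theorem 3

*Upper bound.* Use the policy of one-bit $\epsilon$-private perturbations, and put $a=\alpha/5$. Take a confusion for the $a$-workload, with reference $D$. Take brackets for $D$ of width $a/2$ and slope $\Lambda$. Every pair in the confusion satisfies, for its query $f$,
$$a\le U_f(v(P^1))-L_f(v(P^0))\le\frac a2+\Lambda\sum_b|v(P^b)-v(D)|.$$
So $\sum_b|v(P^b)-v(D)|^2\ge a^2/(8\Lambda^2)$. By Lemma 2,
$$N(a)\le512\,\Gamma(a/2)^2/(\epsilon a)^2.$$
Theorem 2 now gives the upper bound, for any constant failure probability.

*Lower bound.* Use the policy of all $\epsilon$-private perturbations. Put $a=3\alpha$ and $N=N(a)$.

First, $n^*(\alpha)\ge cN$. Take a confusion of visibility $\upsilon$. By Lemma 2, each of $P^0$ and $P^1$ has $\sigma^2\le64\upsilon/\epsilon^2$. Lemma 3 and Pinsker's inequality then give
$$\tfrac13\le\mathbb E\,\mathrm{TV}(\Pi_{P^0},\Pi_{P^1})\le2\sqrt{352\,n\upsilon}.$$

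It remains to prove $\Gamma(4a)\le4a\epsilon\sqrt N$. Fix $D$. Let $F$ be the set of $P$ for which $|f(P)-f(D)|\ge2a$ for some $f$. Pairing each such $P$ with $D$ turns any finitely supported distribution on $F$ into a confusion.

Apply the minimax theorem on a fine finite net of $F$. This yields an $\epsilon$-private mixture $R$ with
$$h^2(RD,RP)\ge1/(2N)\quad\text{for all }P\in F.$$
A net suffices because $|h^2(RD,RP)-h^2(RD,RP')|\le\|P-P'\|_1^{1/2}$ for every $R$.

Put $q=RD$ and $v(x)_y=(R(y\mid x)-q_y)/(2\epsilon\sqrt{q_y})$, for $y$ with $q_y>0$. Then $|v(x)|\le1$ and $v(D)=0$. Since $h^2\le\chi^2/2$, we have $h^2(RD,RP)\le2\epsilon^2|v(P)|^2$. Hence $|v(P)|\ge1/(2\epsilon\sqrt N)$ on $F$.

Put $\Lambda=4a\epsilon\sqrt N$. If $|f(P)-f(D)|\ge2a$, move $P$ toward $D$ until equality holds, and apply the last bound. This shows that, for all $P$ and $f$,
$$|f(P)-f(D)|\le2a+\Lambda|v(P)|.$$
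Apply the minimax theorem to $P$ and the ball $\{|u|\le\Lambda\}$. It gives vectors $u_f,u_f'$ in that ball with
$$f(D)-2a+\langle u_f',v(x)\rangle\le f(x)\le f(D)+2a+\langle u_f,v(x)\rangle$$
for every $x$. These brackets have width $4a$. □

### Proof of Theorem 4

*Step 1: brackets.* Fix $D$. Add to each row a uniform $\zeta\in(-\frac12,\frac12)^d$, and give the boxes half-integer endpoints. No query value changes, and $D$ becomes continuous. Brackets on $\mathbb R^d$ give brackets on $X$ by replacing $v(x)$ with $\mathbb E_\zeta v(x+\zeta)$.

Build a tree whose nodes are pairs $(S,j)$, with root $(\mathbb R^d,d)$. A node is a leaf if $j=0$ or its depth is $L$. Otherwise, cut $S$ at a threshold $t$ in coordinate $j$ into a lower part $S^-$ and an upper part $S^+$ of equal $D$-mass. The children are $(S^-,j)$ and $(S^+,j)$, both labelled 0, and $(S^-,j-1)$, labelled 1.

For an orthant $\{z\le a\}$, the task at $(S,j)$ is to represent $S\cap\{z_i\le a_i\text{ for }i\le j\}$. If $a_j\le t$, the task passes to $(S^-,j)$. Otherwise it splits between $(S^-,j-1)$ and $(S^+,j)$.

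For each label string, the orthant visits at most one node, and each point lies in at most one node. The leaves have at most $m=\sum_{i\le d}\binom Li$ label strings.

The lower bracket sums the indicators of the visited leaves with $j=0$. The upper bracket sums those of all visited leaves. Let $v$ be the vector of leaf indicators divided by $\sqrt m$. The slope is then at most $m$, and the width is at most $m2^{-L}$.

A box is a signed sum of $2^d$ orthants, which multiplies both bounds by $2^d$. We have $m\le3^d(4/3)^L$, and $m\le(eL/d)^d$ for $L\ge d$. Taking $L=\lceil5d+3\ln(1/w)\rceil$ gives
$$\Gamma(w)\le\big(C(1+\ln(1/w)/d)\big)^d.$$
The exact decomposition into dyadic boxes also gives $\Gamma(w)\le(C\ln B)^d$. Since $|\mathcal Q|\le B^{2d}$, Theorem 3 yields
$$\epsilon^2\alpha^2n^*(\alpha)\le(C\ell)^{2d}\ln B.\tag{3}$$
This proves the upper bound when $\ell=\ln B$.

*Step 2: large domains.* Suppose $\ell=\ln(1/\alpha)/d$, and put $a=\alpha/(20d)$. For one column, ask for every proper interval $I$ whether $P(I)\le a$ or $P(I)\ge5a$. We claim that this workload has $N\le C/(\epsilon a)^2$.

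Given $D$, cut the column from left to right into maximal intervals of mass at most $a$, with each heavier point forming its own cell. Any two consecutive cells have total mass above $a$. Let $v(x)$ be the basis vector of the cell containing $x$. Consider the cells inside $I$.

- If their total $D$-mass is at least $2a$, then at most four of them already have mass at least $2a$. Their $P^0$-mass is at most $a$.
- Otherwise there are at most three of them, and $I$ is covered by at most five cells of total $D$-mass at most $4a$. Their $P^1$-mass is at least $5a$.

In both cases, $|v(P^b)-v(D)|^2\ge a^2/5$ for some $b$. Lemma 2 proves the claim.

By Theorem 1, $Cd^3\ln(dB)/(\epsilon\alpha)^2$ clients answer these questions for all columns with probability $5/6$. Each interval is then labelled *heavy*, which implies mass above $a$, or *light*, which implies mass below $5a$. The whole column is heavy.

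In each column, repeatedly remove the shortest heavy prefix of what remains. Split it into its last point and a light or empty interval. Any final remainder is light. This gives at most $2/a+1$ cells per column, each a point or a light interval.

Every box differs from a box of whole cells by mass at most $2d\cdot5a=\alpha/2$. Apply (3) to the cells with fresh clients, error $\alpha/2$ and failure probability $1/6$. Since $\ln(2/a+1)=O(d\ell)$, this takes $(C\ell)^{2d+1}/(\epsilon\alpha)^2$ clients.

*Step 3: the first lower bound.* Put $k=\lfloor e^{\ell/4}\rfloor$. We use only the subgrid $[3k]^d$, which has $V=(3k)^d$ cells. For $0\le j<k$, define
$$\varphi(j)=\frac1{2j+1},\qquad\varphi(-1-j)=-\frac1{2j+1},$$
and let $\varphi=0$ elsewhere. For $a$ uniform in $\{k+1,\dots,2k\}^d$, put
$$\psi_a(x)=\theta\prod_{i=1}^d\varphi(x_i-a_i),\qquad\theta=\frac{5\alpha}{(\frac12\ln k)^d}.$$
Each $\psi_a$ has sum zero and is bounded by $\theta\le5\alpha$.

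The Fourier transform of $\varphi$ has modulus $2\big|\sum_{j<k}\sin((2j+1)u/2)/(2j+1)\big|$. This is a partial sum for the square wave, so it is bounded by an absolute constant. Parseval's identity gives
$$\mathbb E_a\langle v,\psi_a\rangle^2\le C^d\theta^2\quad\text{whenever }|v|\le1.\tag{4}$$

Put $H(r)=\sum_{r\le j<k}1/(2j+1)$. The sum of $\psi_{a'}$ over the box $\prod_i[a_i,3k]$ is $\theta\prod_iH(|a_i-a_i'|)$. We have $H(0)\ge\frac12\ln k$, and $H(0)-H(r)\ge\frac14\ln k$ for $r\ge\sqrt k$. So if $|a_1-a_1'|\ge\sqrt k$, the sums of $\psi_a$ and $\psi_{a'}$ over this box differ by more than $2\alpha$.

Let $Z=\{\xi:\sum_x\xi(x)=0,\ \|\xi\|_\infty\le1/(2V)\}$ and $Z'=(1+2V\theta)Z$. Then $Z+\psi_a\subseteq Z'$. Since $\alpha\le e^{-d\ell}$ and $\ell$ is large, $2V^2\theta\le1$. Hence $\mathrm{vol}(Z')\le e\,\mathrm{vol}(Z)$, and $1/V+\xi$ is a distribution for every $\xi\in Z'$.

Write $\Pi_\xi$ for the corresponding transcript law. Let $E_\xi$ be the event that every answer is within $\alpha$ of the box sum of $1/V+\xi$. For $\xi\in Z$, a correct protocol has $\Pi_\xi(E_\xi)\ge2/3$. By data processing,
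$$\mathrm{KL}(\Pi_\xi\|\Pi_{\xi+\psi_a})\ge\tfrac23\ln\frac1{\Pi_{\xi+\psi_a}(E_\xi)}-1.$$
Put $\kappa=11n\epsilon^2C^d\theta^2$. Lemma 3, (4) and Jensen's inequality give
$$\mathbb E_a\,\Pi_{\xi+\psi_a}(E_\xi)\ge e^{-3(\kappa+1)/2}.$$

Integrate over $\xi\in Z$ and substitute $\xi'=\xi+\psi_a$. By the separation above, for fixed $\xi'$ a transcript belongs to $E_{\xi'-\psi_a}$ for at most a $3/\sqrt k$ fraction of the $a$. Therefore
$$e^{-3(\kappa+1)/2}\,\mathrm{vol}(Z)\le\int_{Z'}\mathbb E_a\,\Pi_{\xi'}(E_{\xi'-\psi_a})\,d\xi'\le\frac{3e}{\sqrt k}\,\mathrm{vol}(Z).$$
Thus $\kappa\ge\frac13\ln k-3$, which gives $n\epsilon^2\alpha^2\ge(c\ell)^{2d+1}$.

*Step 4: the second lower bound.* Take distinct rows $x_1,\dots,x_B$. Let $P_i$ put mass $1-3\alpha$ on $x_1$ and a further $3\alpha$ on $x_i$. For $i\ge2$, accurate answers identify $i$. Lemma 3, with reference $P_i$, gives $\mathrm{KL}(\Pi_{P_i}\|\Pi_{P_1})\le396\,n\epsilon^2\alpha^2$. Fano's inequality gives $n\epsilon^2\alpha^2\ge c\ln B$. □

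### Proof of Theorem 5

*Upper bound.* The family has bounded VC dimension, so $\ln|\mathcal Q|=O(\ln|X|)$. Fix polynomials for each query, and shift their constant terms so that none vanishes on $X$ and no query changes. Adding a sufficiently small continuous perturbation to the rows then changes no query. As in Step 1 above, it suffices to construct brackets that are valid almost everywhere, for a $D$ that has a density.

We use polynomial partitioning [18] and the component bounds of [3]; see also [1]. They give a constant $A\ge2$, depending on $d$ and $\Delta$, with the following property. For every integrable density and every integer $E\ge1$, there is a nonzero polynomial of degree at most $E$ such that:

- the complement of its zero set has at most $AE^d$ components;
- each component holds at most an $AE^{-d}$ fraction of the mass;
- the zero set of any nonzero polynomial of degree at most $\Delta$ meets at most $AE^{d-1}$ components.

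Partition recursively to depth $k$. A node is the intersection of the components along its path. Say that a query *crosses* a node if the zero set of one of its polynomials meets every component on that path. The query is constant on each uncrossed node, and it crosses at most $s(AE^{d-1})^j$ nodes at depth $j$.

The lower bracket sums the indicators of those uncrossed children of crossed nodes on which the query is true. The upper bracket adds the crossed nodes at depth $k$. The width is at most $s(A^2/E)^k$. Each point lies in at most $k$ nonroot nodes, so the squared slope is $O_E\big(sk(AE^{d-1})^k\big)$.

Choose $E$ large in terms of $A$ and $\eta$, and take $k=\lceil\ln(s/w)/\ln(E/A^2)\rceil$. Then $\Gamma(w)^2=O(w^{-(d-1)-\eta})$, and Theorem 3 applies.

*Lower bound.* Let $D$ be uniform on $[0,1]^d$, and write $x=(x',x_d)$. Put $k=2^{-d}/(3\alpha)$, and assume $k\ge4(d+1)$. Define
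$$\vartheta=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{[j,j+1)}.$$
Then $|\vartheta|\le1$ and $\int\vartheta=0$. Its Fourier transform satisfies $|\hat\vartheta(u)|\le\min(1,|\pi u|)^d$, so $|\hat\vartheta(u)|^2\le|\pi u|^{d-1}$.

Choose $w$ uniformly in $[0,1/(4d)]^{d-1}$ and $t$ uniformly in $[1/4,1/2]$. Let $P_{w,t}$ have density
$$1+\vartheta\big(k(x_d-\langle w,x'\rangle-t)\big)$$
on the cube. The halfspace $x_d-\langle w,x'\rangle\le t+1/k$ has exactly $3\alpha$ more mass under $P_{w,t}$ than under $D$.

Let $v$ be bounded by 1 and supported on the cube. Put $G(w,t)=\int v(x)\,\vartheta(k(x_d-\langle w,x'\rangle-t))\,dx$. Apply Plancherel's theorem in $t$, substitute $\xi=-\tau w$, and apply Plancherel's theorem again:
$$\iint G^2\,dt\,dw=\iint k^{-2}\,|\hat\vartheta(\tau/k)|^2\,|\tau|^{-(d-1)}\,|\hat v(\xi,\tau)|^2\,d\xi\,d\tau\le\frac{\pi^{d-1}}{k^{d+1}}.$$

Round each row to the center of its cell in the $B^d$ grid. Functions of the rounded row are among the $v$ above, so $\sigma^2=O_d(\alpha^{d+1})$ in Lemma 3. All densities are at most 2, so rounding changes the mass of the halfspace by $O_d(1/B)$. When $B\alpha$ is large enough, the two masses still differ by more than $2\alpha$.

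A correct protocol therefore has $\mathrm{TV}(\Pi_D,\Pi_{P_{w,t}})\ge1/3$ for every $w$ and $t$. Pinsker's inequality and Lemma 3 give $n=\Omega_d(\alpha^{-(d+1)}\epsilon^{-2})$. □
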